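# THE VALUE OF k SAMPLING STAGES FOR IDENTIFYING CORRELATED GAUSSIAN COMPONENTS UNDER A STRONG SIGNAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An observer with a hard budget of scalar readings must identify the $s$ correlated components of a $p$-dimensional spiked Gaussian vector, and must plan the readings in $k$ stages. We let the budget grow first. We then let $p\to\infty$ with $k$ fixed, $s=p^{\alpha+o(1)}=o(p)$ and signal power $\sigma^2=p^{\beta+o(1)}\to\infty$. We prove that the best error exponent per reading is $p^{-1+\min\{\alpha,\beta,1-1/k\}+o(1)}$. We also find its exact leading term in each of four phases, boundaries excluded. Away from the boundaries, this determines how many stages are needed to match fully adaptive sampling. In one phase, reaching the fully adaptive constant takes exactly one more stage than reaching the fully adaptive order.

***Index Terms***— correlated components; error exponent; limited adaptivity; multistage sampling; spiked Gaussian model

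## 1. INTRODUCTION

Sensor arrays and assay panels can often be reconfigured only a few times during an experiment. It is therefore useful to know how much of the benefit of adaptive sampling survives when feedback is rare. This paper studies that question in the model of Geng, Xu and Lai [1, 2].

In this model, $s$ of $p$ Gaussian components share a common amplitude, which is redrawn in every time slot. The observer reads any subset of the components in each slot and pays for every component read. The papers [1, 2] treat two extremes, no feedback and feedback after every slot. At high signal strength, their non-adaptive exponent and their adaptive upper bound differ by a factor of order $p$.

We consider strategies with a fixed number $k$ of stages, for large $p$, $s=o(p)$ and $\sigma^2\to\infty$. When $s$ and $\sigma^2$ grow at most polynomially, the gain over non-adaptive sampling is $\min\{s,\sigma^2,p^{1-1/k}\}$, up to a factor $p^{o(1)}$. Off the phase boundaries, our lower bound on the error probability and our algorithm agree in the leading constant of the exponent. The bounds also show that the $p$-independent exponent stated in [1, Theorem 4.3] is unattainable when $p>s(s+3)$.

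Several lines of work are related. General bounds for fixed-budget controlled sensing are given in [3]. For finite alphabets, the fully adaptive exponent is the value of a game [4, 5], in general without a closed form. Our converse borrows the batchwise change of measure from these two works. The comparison with pure noise, which yields a factor $s/p$, is used for detection in [6].

Limited adaptivity is well studied for bandits [7–9], and $k$-th root trade-offs appear in fixed-budget problems with unknown gaps [10, 11]. Here all distributions are known, and the trade-off comes from the shared amplitude. Our algorithm combines elimination [12], diagonal thresholding [13], and differences that cancel a common term [14, 15]. To our knowledge, no published work determines the $k$-stage exponent of this model for $2\le k<\infty$, even in order.

Section 2 sets up the problem, and Section 3 collects background. Section 4 contains the results and their proofs. Section 5 evaluates two examples, and Section 6 concludes.

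*Notations:* Vectors are bold and sets are calligraphic. We write $[p]=\{1,\dots,p\}$, $\mathbf 1_{\mathcal S}$ for the indicator vector of $\mathcal S$, and $D(\cdot\|\cdot)$ for the Kullback–Leibler divergence. Logarithms are natural. The symbols $O,o,\sim,\asymp,\gg$ refer to $p\to\infty$, except in $o(N)$. Implied constants may depend on $k,\alpha,\beta$.

## 2. MODEL

The underlying signal is

$$\mathbf x_t=\sigma g_t\mathbf 1_{\mathcal S}+\mathbf z_t,\qquad t=1,2,\dots,\tag{1}$$

where all $g_t\sim\mathcal N(0,1)$ and $\mathbf z_t\sim\mathcal N(\mathbf 0,\mathbf I)$ are independent. The support $\mathcal S\subset[p]$ is unknown. Its size $s$, with $1\le s<p$, and the power $\theta:=\sigma^2$ are known.

In slot $t$ the observer chooses a nonempty $\mathcal U_t\subseteq[p]$ and sees $y_{t,i}=[\mathbf x_t]_i$ for $i\in\mathcal U_t$. Let $f_{\mathcal S}^{\mathcal U_t}$ be the law of this observation. On every sample path we require

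$$\sum_t|\mathcal U_t|\le N.\tag{2}$$

A *$k$-stage strategy* runs $k$ stages and then outputs a support $\delta$. At the start of a stage it commits to a list of subsets. The list, including its length, may depend on all earlier stages. Thus $k=1$ is non-adaptive sampling. We write $k=\infty$ for the unrestricted adaptive strategies of [1].

Fix a prior that is positive on every support. Let $P_e^{(k)}(N)$ be the infimum of the Bayes error over $k$-stage strategies. Randomization is allowed but does not lower this infimum. Define

$$\underline E_k=\liminf_{N\to\infty}-\frac1N\log P_e^{(k)}(N),\qquad \overline E_k=\limsup_{N\to\infty}-\frac1N\log P_e^{(k)}(N).$$

We study these exponents along sequences of parameters with

$$p\to\infty,\quad \theta\to\infty,\quad \frac sp\to0,\quad \frac{\log s}{\log p}\to\alpha\in[0,1],\quad \frac{\log\theta}{\log p}\to\beta\in[0,\infty].\tag{3}$$

A statement about $E_k$ means that it holds for both $\underline E_k$ and $\overline E_k$.

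## 3. BACKGROUND FROM NON-ADAPTIVE AND FULLY ADAPTIVE SAMPLING

Theorem 3.1 of [1] gives the exponent $T_l$ between two neighboring supports when all $l$-subsets are read equally often. For large $\theta$, then large $p$, and $l\approx xp$, that formula becomes

$$T_l\approx\big(2-x-(1-x)^s\big)\frac{\log\theta}{2p}.$$

The constant $3/2-2^{-s}$ reported there corresponds to $x=1/2$. Smaller subsets do better when $s\ge3$, which explains why our constant for $k=1$ and growing $s$ is $2$.

For adaptive sampling with $\theta\to\infty$, [1] gives the upper bound $\frac12\log\theta$. It also states that the sequential diagonal procedure, which reads one component per slot, attains $\frac{\log\theta}{2(s+2)}$. Our proofs use none of these statements.

We do use standard chi-square bounds. Put $d(u)=\frac12(u-1-\log u)$, so that $d(u)\ge\frac12\log\frac1{eu}$. Chernoff's inequality gives

$$P(\chi^2_n\le uw)\le e^{-wd(u)}\quad(0<u\le1,\ 0<w\le n),\qquad P(\chi_n^2\ge un)\le e^{-nd(u)}\quad(u\ge1).\tag{4}$$

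By [16, Lemma 1], for $x>0$,

$$P\big(\chi_n^2>(\sqrt n+\sqrt{2x})^2\big)\le e^{-x}.\tag{5}$$

## 4. MULTISTAGE SAMPLING STRATEGIES

The main result is the following. Its upper bounds are proved in Section 4.1, and they are attained in Section 4.2.

**Theorem 4.1.** *Fix an integer $k\ge1$ and assume (3).*

*1) If $\min\{\alpha,\beta\}>1-\frac1k$, then*

$$E_k\sim\frac12\Bigg(\frac2p\prod_{j=0}^{k-1}\log\frac{\theta}{p^{j/k}}\Bigg)^{1/k}.$$

*2) If $\beta<\min\{\alpha,1-\frac1k\}$, then*

$$E_k\sim E_\infty\sim\frac{\theta}{2p}.$$

*3) If $k\ge2$, $\alpha<\beta$ and $1-\frac1{k-1}<\alpha<1-\frac1k$, then*

$$E_k\sim\frac{s}{2p}\log\frac\theta s.$$

*4) If $k\ge2$, $\alpha<\beta$, and either $\alpha<1-\frac1{k-1}$ or $\alpha=0$, then*

$$E_k\sim E_\infty\sim\frac s{2p}\log\theta.$$

In the proofs, $F$ denotes the right-hand side of the case at hand, and $L=\lceil\log p\rceil$. In case 1 we write

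$$\lambda_j=\frac12\log\frac{\theta}{p^{1-j/k}}\quad(1\le j\le k),\qquad\text{so that}\qquad F^k=\frac2p\prod_{j=1}^k\lambda_j .$$

In that case $\lambda_j\asymp\log\theta$. In cases 3 and 4, $\log(\theta/s)\asymp\log\theta$. In all three of these cases $\beta>0$, so $\log L=o(\log\theta)$.

### 4.1. Performance Bounds

For $\mathcal K\subseteq[p]$ and $0<\gamma\le1$, let $q^{\mathcal U}_{\mathcal K,\gamma}$ be the law of the components in $\mathcal U$ of $\sigma g\mathbf 1_{\mathcal K}+\mathbf z$, where $g\sim\mathcal N(0,\gamma)$. If $\mathcal K\subseteq\mathcal S$, then

$$D(q^{\mathcal U}_{\mathcal K,\gamma}\|f^{\mathcal U}_{\mathcal S})\le d(\gamma)\,1\{\mathcal U\cap\mathcal S\ne\emptyset\}+\frac{\theta\gamma}2\,|\mathcal U\cap(\mathcal S\setminus\mathcal K)|.\tag{6}$$

Indeed, the two laws coincide if $\mathcal U$ misses $\mathcal S$. Otherwise, the right side is the divergence between the two joint laws of the amplitude and the observation, and data processing applies.

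For $m\ge1$ put $\gamma_m=m/(m+\theta)$. Then

$$m\,d(\gamma_m)+\frac{\theta\gamma_m}2=\frac m2\log\Big(1+\frac\theta m\Big)=:\phi(m).\tag{7}$$

Fix a deterministic strategy. A *reference law* $Q$ answers each slot $t$ with a fresh draw from some $q_t=q^{\mathcal U_t}_{\mathcal K,\gamma}$. The pair $(\mathcal K,\gamma)$ may depend on $t$, on the earlier stages and on the current list. The value $\gamma$ must lie in a finite set that does not depend on $N$. The *cost* of a support $\mathcal S$ is $\sum_tD(q_t\|f_{\mathcal S}^{\mathcal U_t})$.

**Lemma 4.2.** *Suppose that, on every path, at least two supports have cost at most $NR$. Then the strategy has Bayes error at least $e^{-NR-o(N)}$, where $o(N)$ does not depend on the strategy.*

*Proof:* Let $P_{\mathcal S}$ be the law of the data under $\mathcal S$. Under $Q$, the difference between $\log(dQ/dP_{\mathcal S})$ and the cost of $\mathcal S$ is a sum of at most $N$ martingale differences. Their variances are bounded, since only finitely many pairs of nondegenerate Gaussian laws occur.

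By Chebyshev's inequality, for large $N$ all $\binom ps$ of these sums are at most $N^{2/3}$ with $Q$-probability at least $1/2$. One of the two low-cost supports differs from $\delta$. Hence the events

$$\mathcal G_{\mathcal S}=\{\delta\ne\mathcal S,\ \log(dQ/dP_{\mathcal S})\le NR+N^{2/3}\}$$

satisfy $\sum_{\mathcal S}Q(\mathcal G_{\mathcal S})\ge1/2$. It follows that $\sum_{\mathcal S}P_{\mathcal S}(\delta\ne\mathcal S)\ge\frac12e^{-NR-N^{2/3}}$. ∎

**Theorem 4.3.** *The following hold for all $1\le s<p$ and $\theta>0$.*

*1) (Unrestricted feedback)*

$$\overline E_\infty\le\frac{\min\{\theta,\ s\log(1+\theta)\}}{2(p-s)}.\tag{8}$$

*Strategies that read one component per slot have exponent at most $\frac{\log(1+\theta)}{2(p-s)}$.*

*2) ($k$ stages) For any integers $p-s+1\ge m_1\ge\dots\ge m_k=2$, we have $\overline E_k\le\max_jc_j$, where*

$$c_1=\min\Big\{\frac{\phi(m_1)}{p-m_1+1},\ \frac{\phi(s)}{p-m_1-s+2}\Big\},\qquad c_j=\frac{\phi(m_j)}{m_{j-1}-m_j+1}\quad(j\ge2).\tag{9}$$

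*Proof:* We repeatedly use one counting fact. If $m'$ components share at most $N'$ readings, then each of the $m$ least-read among them is read at most $N'/(m'-m+1)$ times.

1) Fix $\mathcal K$ of size $s-1$ and use $\gamma=1$ throughout. By (6), the support $\mathcal K\cup\{i\}$ costs at most $\theta/2$ per reading of $i$. Two of the $p-s+1$ possible $i$ are each read at most $N/(p-s)$ times. Lemma 4.2 gives the first bound in (8).

If each slot reads one component, use $\gamma_1$ instead of $1$ in the slots outside $\mathcal K$. The cost per reading of $i$ is then at most $\phi(1)$, which gives the bound for such strategies.

For the second bound in (8), use $\mathcal K=\emptyset$ and $\gamma_1$ throughout. A support costs at most $\phi(1)$ per reading of one of its members. So each $s$-subset of the $s+1$ least-read components costs at most $Ns\phi(1)/(p-s)$.

2) Put $\mathcal M_0=[p]$ and $m_0=p$. Let $N_j$ be the number of readings in stage $j$. Once the list of that stage is announced, let $\mathcal M_j$ consist of the $m_j$ members of $\mathcal M_{j-1}$ that the list reads least. Each of them is read at most $n_j=N_j/(m_{j-1}-m_j+1)$ times.

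When $\mathcal M_1$ is chosen, also fix a set $\mathcal K$ of $s-1$ components outside it. In stage $j$, answer with $(\mathcal K,\gamma_{m_j})$ in the slots that meet $\mathcal M_j$, and with $(\mathcal K,1)$ in the others.

Let $i\in\mathcal M_j$. At most $m_jn_j$ slots meet $\mathcal M_j$, and at most $n_j$ contain $i$. By (6) and (7), stage $j$ adds to the cost of $\mathcal K\cup\{i\}$ at most

$$m_jn_j\,d(\gamma_{m_j})+n_j\theta\gamma_{m_j}/2=n_j\phi(m_j).$$

Stage 1 can also be answered in a second way. Split its $m_1+s-1$ least-read components into $\mathcal M_1$ and $\mathcal K$, and use $(\mathcal K,\gamma_s)$ in every slot. Each of these components is read at most $n=N_1/(p-m_1-s+2)$ times. For $i\in\mathcal M_1$, at most $sn$ slots meet $\mathcal K\cup\{i\}$. Hence stage 1 adds at most $n\phi(s)$ to the cost of this support.

Use the way that attains the minimum in $c_1$. Both supports $\mathcal K\cup\{i\}$ with $i\in\mathcal M_k$ then cost at most $\sum_jN_jc_j\le N\max_jc_j$. Apply Lemma 4.2. ∎

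*Proof of the upper bounds in Theorem 4.1:* Cases 2 and 4 follow from (8) and $s=o(p)$.

In case 1 take $m_j=\lceil p\prod_{i\le j}(F/\lambda_i)\rceil$. Then $m_k=2$ and $m_j\asymp p^{1-j/k}$. Hence $\phi(m_j)\sim m_j\lambda_j$ and $m_j/m_{j-1}\sim F/\lambda_j\to0$. So every $c_j$ is at most $(1+o(1))F$.

In case 3 take $m_j=2\lceil(p/L)^{(k-j)/(k-1)}\rceil$. The second term in $c_1$ is asymptotic to $F$. For $j\ge2$ we have $c_j\le p^{-1/(k-1)+o(1)}\log\theta$. This is $o(F)$ because $\alpha-1>-1/(k-1)$. ∎

Part 1 of Theorem 4.3 also corrects [1, Theorem 4.3]. Under the hard budget (2), the sequential diagonal procedure cannot attain $(1+o(1))\frac{\log\theta}{2(s+2)}$ as $\theta\to\infty$ if $p>2s+2$. No strategy can attain it if $p>s(s+3)$. The polynomial gains below require reading several components in the same slot.

### 4.2. An Anchored Elimination Algorithm

A small reading of component $i$ is ambiguous, since either $i\notin\mathcal S$ or $g_t$ was small. Reading a known member of $\mathcal S$, an *anchor*, in the same slot reveals whether $g_t$ was small.

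The algorithm keeps a state $(\mathcal K,\mathcal M)$, consisting of disjoint sets of accepted and undecided components. The state is *sound* if $\mathcal K\subseteq\mathcal S\subseteq\mathcal K\cup\mathcal M$. Write $m=|\mathcal M|$. A stage with *share* $\tau$ uses at most $\tau N$ readings and is of one of two types.

- An *opening stage* starts from $(\emptyset,[p])$ and reads all $l$-subsets of $[p]$ equally often, for a chosen $l$. Each component is read $n=\tau N/p-o(N)$ times.
- An *anchored stage* requires $\mathcal K\ne\emptyset$ and uses $l=\min\{m,L\}$. Each slot consists of one member of $\mathcal K$ and an $l$-subset of $\mathcal M$, and all $l$-subsets occur equally often. Each member of $\mathcal M$ is read $n=\frac l{l+1}\frac{\tau N}m-o(N)$ times.

Given a target exponent $R>0$, set $h=(\sqrt n+\sqrt{2NR})^2$. The state is updated from the data of the current stage alone.

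1. Accept each $i\in\mathcal M$ whose energy $V_i=\sum_{t:\,i\in\mathcal U_t}y_{t,i}^2$ exceeds $h$. Add these components to $\mathcal K$ to obtain $\mathcal K'$.
2. Put $a_t=|\mathcal U_t\cap\mathcal K'|$. If $a_t\ge1$, let $\bar y_t$ be the mean of the readings in $\mathcal U_t\cap\mathcal K'$. Reject each $i\in\mathcal M\setminus\mathcal K'$ with
$$W_i=\sum_{t:\,i\in\mathcal U_t,\ a_t\ge1}\frac{a_t}{a_t+1}(y_{t,i}-\bar y_t)^2>h.$$
3. Let $\mathcal M'$ consist of the members of $\mathcal M$ that were neither accepted nor rejected.

The algorithm stops once at most one component is undecided. If the state is sound, the known size $s$ then determines $\mathcal S$. The algorithm guesses if the stages run out, or if an anchored stage is due while $\mathcal K=\emptyset$.

Fix the true support $\mathcal S$. We say that an event *has exponent at least $x$* if its probability is at most $e^{-Nx+o(N)}$. For an event within a stage, the probability is conditional on the starting state. The number of states does not depend on $N$. Hence union bounds over sets or over trajectories of states do not affect exponents, and exponents add along a trajectory.

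**Lemma 4.4.** *Let a stage start from a sound state.*

*1) The event that the new state is not sound has exponent at least $R$.*

*2) Fix $\mathcal J\subseteq\mathcal S$, a nonempty $\mathcal B\subseteq\mathcal M\setminus\mathcal J$, and $a\ge1$. Call a slot useful if it meets $\mathcal B\cap\mathcal S$, or if it meets $\mathcal B$ and contains at least $a$ members of $\mathcal J$. Suppose that at least $w>0$ slots are useful and that*

$$u:=\Big(1+\frac1a\Big)\frac{|\mathcal B|\,h}{w\theta}\le1.$$

*Then $P(\mathcal K'=\mathcal J,\ \mathcal B\subseteq\mathcal M')\le e^{-wd(u)}$.*

*Proof:* 1) If $i\notin\mathcal S$, then $V_i\sim\chi_n^2$. If $i\in\mathcal S$, compute $W_i$ with a fixed $\mathcal J\subseteq\mathcal S\setminus\{i\}$ in place of $\mathcal K'$. The amplitude cancels, leaving a chi-square variable with at most $n$ degrees of freedom. Apply (5) and a union bound over $i$ and $\mathcal J$.

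2) Compute $a_t$ and $\bar y_t$ from the fixed set $\mathcal J$, and select one variable from each useful slot. If the slot meets $\mathcal B\cap\mathcal S$, select $y_{t,i}$ for a fixed $i\in\mathcal U_t\cap\mathcal B\cap\mathcal S$. Otherwise select $\sqrt{a_t/(a_t+1)}\,(y_{t,i}-\bar y_t)$ for a fixed $i\in\mathcal U_t\cap(\mathcal B\setminus\mathcal S)$.

The selected variables are independent centered Gaussians with variances at least $a\theta/(a+1)$. On the event in question, their squares sum to at most

$$\sum_{i\in\mathcal B\cap\mathcal S}V_i+\sum_{i\in\mathcal B\setminus\mathcal S}W_i\le|\mathcal B|h.$$

Apply (4). ∎

Two members of $\mathcal M$ share $n(l-1)/(m-1)\le nl/m$ slots. By Bonferroni's inequality, the number of slots that meet a given $b$-subset of $\mathcal M$ is therefore at least

$$bn\Big(1-\frac{(b-1)l}{2m}\Big).\tag{10}$$

Let $\mathcal F_b$ be the event that the new state is sound and $|\mathcal M'|\ge b$.

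**Lemma 4.5.** *Assume (3), and let the starting state be sound.*

*1) (Opening stage) Let $1\le\bar b=o(s)$ and $l=\lceil p/\sqrt{s\bar b}\,\rceil$. Uniformly in integers $1\le b\le\bar b$, the event $\mathcal F_b$ has exponent at least*

$$(1-o(1))\frac{\tau b}{p}\,d(u),\qquad u=(1+o(1))\frac{(1+\sqrt{2Rp/\tau})^2}{\theta},\tag{11}$$

*provided that $u<1$.*

*2) (Anchored stage) If $1\le b\le m$ and $(b-1)l\le m$, then $\mathcal F_b$ has exponent at least*

$$\frac l{l+1}\Big(1-\frac{(b-1)l}{2m}\Big)\frac{\tau b}{2m}\log\frac{\theta}{100(1+Rm/\tau)}.\tag{12}$$

*3) (Several anchored stages) Fix an integer $r\ge1$ and $0<\nu\le1$, and let $p$ be large. Start with $\mathcal K\ne\emptyset$ and $m\le p^\nu$, and run $r$ anchored stages with shares at least $\tau$. The event that all states are sound and at least two components remain undecided has exponent at least*

$$\frac\tau8\,p^{-\nu/r}\log\frac{\theta}{100(1+Rp^\nu/\tau)}.\tag{13}$$

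*Proof:* 1) Put $\mu=(l-1)s/(2p)$ and $a=\mu/2$. The choice of $l$ gives $\mu\to\infty$ and $\bar bl/p\to0$. Split $\mathcal F_b$ according to the value $\mathcal J\subseteq\mathcal S$ of $\mathcal K'$.

If $|\mathcal S\setminus\mathcal J|\ge b$, take a $b$-subset $\mathcal B$ of $\mathcal S\setminus\mathcal J$. Soundness gives $\mathcal B\subseteq\mathcal M'$, and every slot that meets $\mathcal B$ is useful.

Otherwise $|\mathcal J|\ge s/2$, and we take a union over the possible $b$-subsets $\mathcal B$ of $\mathcal M'$. Among the slots containing a given $i\in\mathcal B$, the count $|\mathcal U_t\cap\mathcal J|$ is hypergeometric. Its mean is at least $\mu$, and its variance is at most its mean. So it is below $a$ in at most a fraction $4/\mu$ of these slots.

In both cases, (10) shows that at least $bn(1-\bar bl/(2p)-4/\mu)=(1-o(1))bn$ slots are useful. Lemma 4.4 gives (11).

2) Every slot contains a member of $\mathcal K\subseteq\mathcal K'$. So, with $a=1$, every slot that meets a $b$-subset $\mathcal B$ of $\mathcal M'$ is useful. Take $w$ equal to (10), which is at least $bn/2$. For large $N$,

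$$u\le\frac{4h}{n\theta}\le\frac{8(1+2NR/n)}\theta\le\frac{32(1+Rm/\tau)}\theta.$$

If the logarithm in (12) is not positive, there is nothing to prove. Otherwise $u<1$, and (12) follows from Lemma 4.4, $d(u)\ge\frac12\log\frac1{eu}$ and $32e<100$.

3) Put $\rho=p^{-\nu/r}$. On the event, some stage has $|\mathcal M'|\ge\rho|\mathcal M|$. Apply (12) to that stage with $b=\lceil\rho m\rceil$, noting that $(b-1)l\le\rho Lm\le m$. ∎

*Proof of achievability in Theorem 4.1:* Fix $\varepsilon\in(0,1)$ and put $R=(1-\varepsilon)F$. Loss of soundness has exponent at least $R$ by Lemma 4.4. We show that every other failure has exponent at least $(1-o(1))F$. Since $\varepsilon$ is arbitrary, this suffices.

An opening stage that accepts nothing also rejects nothing. So $|\mathcal M'|<p$ guarantees an anchor for the following stages.

*Case 1.* Let $\rho=Lp^{-1/k}$ and $\bar b=\lceil\rho p\rceil$, which is $o(s)$. Run the opening stage of Lemma 4.5 and then $k-1$ anchored stages, each with share $1/k$. Let $m_j$ be the number of undecided components after stage $j$, with $m_0=p$.

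Suppose that $m_{j-1}\le p\rho^{j-1}$. Then $1+kRm_{j-1}=O(L^kp^{1-j/k}\log\theta)$. By (11) and (12), uniformly in $1\le b\le\lceil\rho m_{j-1}\rceil$, the event $\mathcal F_b$ in stage $j$ has exponent at least

$$(1-o(1))\,\frac l{l+1}\,\frac{\lambda_jb}{k\,m_{j-1}},\tag{14}$$

where the factor $l/(l+1)$ may be omitted for $j=1$.

Consider a sound trajectory that fails. If there is a first $j$ with $m_j>\rho m_{j-1}$, take $b=\lceil\rho m_{j-1}\rceil$ in (14). The exponent is then at least $(1-o(1))\rho\lambda_j/(2k)\gg F$.

Otherwise $2\le m_j\le\rho m_{j-1}$ for all $j$. Then $m_{j-1}\ge1/\rho\ge L$, so $l=L$ in every anchored stage. Add (14) over the stages with $b=m_j$. By the inequality of arithmetic and geometric means, the exponent is at least

$$\frac{1-o(1)}k\sum_{j=1}^k\frac{\lambda_jm_j}{m_{j-1}}\ \ge\ (1-o(1))\Big(\frac{m_k}p\prod_{j=1}^k\lambda_j\Big)^{1/k}\ \ge\ (1-o(1))F.$$

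In the remaining cases, the first stage has share $1-1/L$, and we put $\tau_0=1/(kL)$.

*Case 2.* Choose $\nu$ with $\beta<\nu<\min\{\alpha,1-1/k\}$. Run the opening stage of Lemma 4.5 with $\bar b=\lceil p^\nu\rceil$. In (11) we have $u\to1-\varepsilon$. So $\mathcal F_{\bar b}$ has exponent at least $(1-o(1))p^{\nu-1}d(1-\varepsilon)\gg F$.

If the state is sound and $\mathcal F_{\bar b}$ does not occur, at most $p^\nu$ components are undecided. Run $k-1$ anchored stages with share $\tau_0$ each. The logarithm in (13) tends to infinity, because

$$\frac{1+Rp^\nu/\tau_0}\theta\le\frac1\theta+\frac{p^{\nu-1}}{\tau_0}\to0.$$

Since $\nu/(k-1)<1/k$, the bound (13) is eventually at least $p^{-1/k}$, and $p^{-1/k}\gg F$.

*Case 3.* This construction needs only $\alpha<\min\{\beta,1-1/k\}$. Run an opening stage with $l=\lceil p/(sL)\rceil$, and put $b=sL^2$. On $\mathcal F_b$, with $\mathcal K'=\mathcal J$, there is a $b$-set $\mathcal B$ such that $\mathcal S\setminus\mathcal J\subseteq\mathcal B\subseteq\mathcal M'$. With $a=1$, every slot that meets both $\mathcal S$ and $\mathcal B\setminus\mathcal S$ is useful.

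By (10), at least $(1-o(1))sn$ slots meet $\mathcal S$. Among the slots containing a given $i\in\mathcal S$, the fraction that miss $\mathcal B\setminus\mathcal S$ is at most $e^{-(l-1)(b-s)/p}=o(1)$. So Lemma 4.4 applies with

$$w=(1-o(1))sn,\qquad u=O\big(L^2(1+Rp)/\theta\big)=O\big(L^2s\log\theta/\theta\big).$$

It follows that $\mathcal F_b$ has exponent at least $(1-o(1))\frac s{2p}\log\frac\theta s=(1-o(1))F$.

Choose $\nu\in(\alpha,1-1/k)$, so that $b\le p^\nu$ for large $p$. Run $k-1$ anchored stages with share $\tau_0$ each. Since $Rp/\tau_0=O(sL\log\theta)$, the logarithm in (13) is of order $\log\theta$. Thus (13) is eventually at least $p^{-1/k}\log\theta\gg F$.

*Case 4.* If $\alpha=0$, then $\log(\theta/s)\sim\log\theta$, and the construction of case 3 with two stages suffices. So let $0<\alpha<1-1/(k-1)$.

Stage 1 reads every component alone, $n=(1-1/L)N/p-o(N)$ times. It makes no decisions. It only forms a pool $\mathcal P$ of the $2s$ components with the largest energies. If $|\mathcal P\cap\mathcal S|<s/L$, then at least $(1-1/L)s$ members of $\mathcal S$ lie outside the pool, and one of two events occurs.

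- All of them have energy at most $2n\log\theta$. By (4), this has exponent at least $(1-1/L)^2\frac sp\,d(2\log\theta/\theta)\sim F$.
- Every pool member has energy above $2n\log\theta$. At least $s$ pool members lie outside $\mathcal S$, so this has exponent at least $(1-1/L)\frac sp\,d(2\log\theta)\sim2F$.

We may therefore assume $|\mathcal P\cap\mathcal S|\ge s/L$. Stage 2 has two parts with share $\tau_0$ each, and both are planned from $\mathcal P$ alone.

The first part reads every pool member alone, $n=\tau_0N/(2s)-o(N)$ times. Let $\mathcal K$ consist of the members whose energy exceeds the corresponding $h$. By (5), the event $\mathcal K\not\subseteq\mathcal S$ has exponent at least $R$. If $|\mathcal K|<s/(2L)$, then at least $s/(2L)$ members of $\mathcal P\cap\mathcal S$ have energy at most $h$. By (4), this has exponent at least $\frac{\tau_0}{4L}d(u)$ with $u=O(sL\log\theta/\theta)$. That is at least a constant times $L^{-2}\log\theta\gg F$. So we may assume $\mathcal K\subseteq\mathcal S$ and $|\mathcal K|\ge s/(2L)$.

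The second part reads $\{i\}\cup\mathcal T$ equally often for all $i\in\mathcal P$ and all $L$-subsets $\mathcal T$ of $[p]$, allotting $L+1$ readings to each slot. Afterwards we keep only the slots with $i\in\mathcal K$ and $\mathcal T\cap\mathcal K=\emptyset$. These make up at least a fraction $\frac1{4L}(1-Ls/p)\ge\frac1{5L}$ of the second part.

Given $\mathcal P$, the set $\mathcal K$ is independent of the data of the second part. Hence the kept slots form an anchored stage from the state $(\mathcal K,[p]\setminus\mathcal K)$, with share at least $\tau_0/(5L)$.

Run $k-2$ further anchored stages with share $\tau_0$ each. This makes $k$ stages and a total share of $1$. Now (13), with $r=k-1$ and $\nu=1$, gives an exponent of at least $p^{-1/(k-1)-o(1)}\log\theta\gg F$. ∎

### 4.3. The Number of Stages Needed

**Corollary 4.6.** *Assume (3) with $\beta<\infty$.*

*1) For every fixed $k$, including on the phase boundaries,*

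$$E_k=p^{-1+\min\{\alpha,\ \beta,\ 1-1/k\}+o(1)}.$$

*2) Let $\alpha\ne\beta$ and $\kappa=\min\{\alpha,\beta\}\in(0,1)$. Suppose that $1/(1-\kappa)$ is not an integer, and put $k_0=\lceil1/(1-\kappa)\rceil$. Then $E_k/E_\infty$ vanishes polynomially in $p$ for each $k<k_0$. If $\beta<\alpha$, then $E_{k_0}\sim E_\infty$. If $\alpha<\beta$, then*

$$E_{k_0}\sim\Big(1-\frac\alpha\beta\Big)E_\infty,\qquad E_{k_0+1}\sim E_\infty.$$

*Proof:* 1) The upper bound follows from (8) and from (9) with $m_j=2\lceil p^{1-j/k}\rceil$.

For the lower bound, note that the observer can reduce $\theta$ by adding independent Gaussian noise and rescaling. If the minimum is positive, reduce $\theta$ to $p^{\beta'}$ for any positive $\beta'$ below the minimum, and apply case 2 of Theorem 4.1. If the minimum is zero, read each component alone $n=\lfloor N/p\rfloor$ times and compare its energy with $2n$. By (4), this gives an exponent of at least a constant times $1/p$.

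2) Case 1 of Theorem 4.1 applies to every $k<k_0$. If $\beta<\alpha$, case 2 applies to $k_0$. If $\alpha<\beta$, case 3 applies to $k_0$ and case 4 applies to $k_0+1$. ∎

## 5. NUMERICAL EXAMPLES

Table 1 evaluates Theorem 4.1 in two settings. The entries are asymptotic equivalents, not simulation results.

| Stages | $s\sim p^{3/5},\ \sigma^2=p$ | $s\sim p^{4/5},\ \sigma^2=p^{3/5}$ |
|---|---|---|
| $1$ | $p^{-1}\log p$ | $\frac35p^{-1}\log p$ |
| $2$ | $\frac12p^{-1/2}\log p$ | $\frac{\sqrt3}{10}p^{-1/2}\log p$ |
| $3$ | $\frac15p^{-2/5}\log p$ | $\frac12p^{-2/5}$ |
| $4,5,\dots,\infty$ | $\frac12p^{-2/5}\log p$ | $\frac12p^{-2/5}$ |

**Table 1.** Optimal error exponent as a function of the number of stages.

In both settings, three stages reach the fully adaptive order. In the second setting they also reach the constant. In the first, a fourth stage multiplies the exponent by $5/2$, and further stages do not change the leading term.

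## 6. CONCLUSION

For a fixed number of stages, a sparse support and a strong signal as in (3), we have found the leading term of the optimal error exponent away from the phase boundaries. When $\sigma^2$ grows at most polynomially, we have also found its polynomial order on the boundaries. Three questions remain open here: the constants on the boundaries, the exact behavior at bounded signal strength, and how large $N$ must be for these exponents to take effect.
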